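\documentclass[10pt,leqno]{amsart}
\usepackage{amssymb,mathtools,enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\setlist[enumerate]{label=\textup{(\roman*)}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Measure}{\mathfrak{M}}
\newcommand{\Prob}{\mathfrak{P}}
\newcommand{\JJ}{\mathcal{J}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\Sol}{\mathcal{S}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\bd}{\mathbf{d}}
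\newcommand{\be}{\mathbf{e}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\pes}{\mathrm{pes}}
\newcommand{\weak}{\rightharpoonup^*}
\newcommand{\dual}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\interior}{int}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title[Bilevel Kantorovich Problem: The Pessimistic Limit]{Bilevel Optimization of the Kantorovich Problem:\\ Entropic Regularization and the Pessimistic Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study bilevel problems in which the first marginal of a Kantorovich problem is the control. The continuous cost and the second marginal are fixed, and the objective is weak-$\ast$ continuous. Regularizations of the lower level are known to converge if the optimal plan is unique. We show that, without uniqueness, the entropic regularization leads to the \emph{pessimistic} bilevel problem instead of the usual optimistic one in three situations. If the objective is quasiconcave, the optimal values converge to the pessimistic value for every cost. For general objectives, $\Gamma$-convergence to the relaxed pessimistic objective holds at every control whose optimal plans are singular to the product of the marginals. It holds at all controls if the cost is a norm whose unit ball has no facets, the second marginal has a density, and the controls live on a convex body.

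The two problems coincide for generic costs, if the control region has no isolated points, but not for the Euclidean distance. For this cost and a second marginal that is uniform on an open set, an optimal transport map is a limit of entropically or quadratically regularized plans, with freely chosen controls, if and only if it is the only optimal plan.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

We ask what a regularized bilevel transport problem converges to when its lower level has more than one solution. For probability measures $\mu$ and $\nu$ on compact sets $\Omega_1$ and $\Omega_2$ and a continuous cost $c$ on $\Omega:=\Omega_1\times\Omega_2$, the lower level is the Kantorovich problem
\begin{equation}\tag{KP}\label{eq:KP}
    \min\Big\{\int_\Omega c\dd\pi : \pi\in\Pi(\mu,\nu)\Big\},
\end{equation}
where $\Pi(\mu,\nu)$ consists of the non-negative measures with marginals $\mu$ and $\nu$. Its solution set is denoted by $\OO(\mu)$. The general theory can be found in \cite{San15,Vil09}.

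Hillbrecht, Manns, and Meyer \cite{HM22,HMM24} keep $c$ and $\nu$ fixed and treat $\mu$ as a control that is supported in a compact set $K$. This gives the bilevel problem
\begin{equation}\tag{BK}\label{eq:BK}
    j_\opt:=\min_{\mu\in\Prob(K)}F_\opt(\mu),\qquad F_\opt(\mu):=\min_{\pi\in\OO(\mu)}\JJ(\pi).
\end{equation}
In a typical application, $\JJ$ measures the distance to an observed transport plan. Problem \eqref{eq:BK} is \emph{optimistic}, since the upper level may pick its favorite among the optimal plans. Its \emph{pessimistic} counterpart, cf.\ \cite{Dem02}, is
\begin{equation}\tag{PBK}\label{eq:PBK}
    j_\pes:=\inf_{\mu\in\Prob(K)}F_\pes(\mu),\qquad F_\pes(\mu):=\max_{\pi\in\OO(\mu)}\JJ(\pi).
\end{equation}
The \emph{relaxed pessimistic objective} $\overline F_\pes$ is the weak-$\ast$ lower semicontinuous envelope of $F_\pes$. Its minimum is $j_\pes$.

In computations, an entropic \cite{Cut13} or a quadratic \cite{LMM21} penalty with a small weight $\gamma_n$ is added to \eqref{eq:KP}. The set $\OO(\mu)$ is thereby replaced by a single plan $\Sol_n(\mu)$, and one solves
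\begin{equation}\tag{BK$_n$}\label{eq:BKn}
    j_n:=\inf_{\mu\in\Prob(K)}F_n(\mu),\qquad F_n(\mu):=\JJ(\Sol_n(\mu)).
\end{equation}
For the quadratic penalty, \cite[Theorem~3.5, Remark~3.6]{HMM24} shows convergence to \eqref{eq:BK} if $\nu$ has a density and $c$ is an even, strictly convex function of $x-y$. These hypotheses serve to make $\OO(\mu)$ a singleton. In finite dimensions, they can be dropped if the cost becomes a further optimization variable, and there is a counterexample with fixed cost and a discontinuous objective \cite{Hil24}. For the Euclidean distance, the standard example of a cost with many optimal plans, the limit of the entropic plans has been studied for \emph{fixed} marginals \cite{DL18,NZ26}. This does not determine the limit of \eqref{eq:BKn}, because the optimal controls may oscillate on scales that depend on $\gamma_n$. We therefore address three questions:
\begin{itemize}
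    \item Which problem is the limit of \eqref{eq:BKn} in the absence of uniqueness?
    \item For how many costs is this limit the intended problem \eqref{eq:BK}?
    \item Is uniqueness merely convenient, or is it necessary?
\end{itemize}

Our answer to the first question concerns the entropic penalty. Although $\Sol_n$ does not depend on $\JJ$, the limit is the pessimistic problem in each of the following cases. If $\JJ$ is quasiconcave, for instance linear, then $j_n\to j_\pes$ for all $c$ and $\nu$ (Theorem~\ref{thm:concave}). For every weak-$\ast$ continuous $\JJ$, the $\Gamma$-limit of $F_n$ equals $\overline F_\pes$ at each $\mu$ whose optimal plans are singular to $\mu\otimes\nu$ (Theorem~\ref{thm:singular}). Our main result, Theorem~\ref{thm:norm}, gives $\Gamma$-convergence at \emph{all} $\mu$ if $c$ is a norm whose unit ball has no facets, $\nu$ has a density, and $K$ is a convex body. The limits of regularized plans are then exactly the limits of unique optimal plans. This includes the Euclidean distance in every dimension $d\geq2$, and the condition on the norm is sharp.

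The other two answers cover the quadratic scheme of \cite{HMM24} as well. If $K$ has no isolated points, then, for every $\nu$ and a residual set of costs, the optimistic and the relaxed pessimistic problem coincide and both regularizations converge to them (Theorem~\ref{thm:generic}). The Euclidean distance is an exception. If $\nu$ is uniform on an open set, an optimal transport map can be approximated by regularized plans if and only if it is the unique optimal plan (Theorem~\ref{thm:maps}). As a consequence, both regularizations can miss the value of \eqref{eq:BK}, even for a linear objective. We do not identify the limit of the quadratic scheme in such cases, and we do not treat its variant with a variable cost.

The proofs start from the classical representation of logit probabilities by random utilities \cite{McF74}, which is well known in connection with entropic transport \cite{GS22}. There the noise is drawn independently for each individual. We use one draw for all $y\in\Omega_2$, as in rounding by exponential clocks \cite{BNS18}, so that each realization is a unique optimal plan. The main work is to remove the expectation, which we do by a variance estimate and a gluing construction. The closest result on pessimistic limits that we know is due to Carlier and Mallozzi \cite{CM22}, who produce such a limit by inserting the upper-level objective into a Gibbs weight. Generic uniqueness for fixed marginals is known, see \cite[Appendix~A]{MR16}, but it does not suffice here since the optimal control depends on the cost. We use a theorem of Bernard and Contreras \cite{BC08} instead.

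The plan of the paper is as follows. We fix our notation below and recall the results that we need in Section~\ref{sec:prelim}. Section~\ref{sec:entropic} is devoted to the entropic limit. Section~\ref{sec:reverse} treats generic costs and the necessity of uniqueness, and it closes with two applications.

\subsection{Notation and Standing Assumptions}

The Euclidean norm is $|\cdot|$, the Lebesgue measure is $\lambda$, and $\HH^1$ is the length measure.

\subsubsection*{Domains}
The sets $\Omega_i\subset\R^{d_i}$, $i=1,2$, and $\emptyset\neq K\subset\interior(\Omega_1)$ are compact.

\subsubsection*{Marginals and Plans}
We write $\Measure(X)$ for the finite signed Borel measures on $X$, $\Prob(X)$ for the probability measures, and $\dual{f}{\pi}:=\int f\dd\pi$. Topological notions for measures refer to the weak-$\ast$ topology, which is metrizable on bounded sets. The marginal $\nu\in\Prob(\Omega_2)$ is fixed and satisfies $\supp(\nu)\subset\interior(\Omega_2)$. The set
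\[
    \PP:=\bigcup_{\mu\in\Prob(K)}\Pi(\mu,\nu)
\]
is convex and compact. Approximating $g$ by continuous functions, we see that $\pi_n\weak\pi$ in $\PP$ implies
\begin{equation}\label{eq:stable}
    \int_\Omega f(x,y)\,g(y)\dd\pi_n\to\int_\Omega f(x,y)\,g(y)\dd\pi
    \quad\forall\,f\in C(\Omega),\ g\in L^1(\nu).
\end{equation}
A Borel map $T:\Omega_2\to K$ induces the plan $\pi_T:=(T,\mathrm{id})_\#\nu$. The set of unique optimal plans is
\[
    \UU:=\{\pi : \OO(\mu)=\{\pi\}\text{ for some }\mu\in\Prob(K)\}.
\]
We call $\pi\in\PP$ \emph{enforceable} if each of its neighborhoods contains $\OO(\mu)$ for some $\mu\in\Prob(K)$. All elements of the closure $\overline\UU$ are enforceable.

\subsubsection*{Cost Function}
We assume $c\in C(\Omega)$ and write $\OO_c(\mu)$ if $c$ varies.

\subsubsection*{Bilevel Objective}
The functional $\JJ:\Measure(\Omega)\to\R$ is sequentially weak-$\ast$ continuous. It may depend on the control through the first marginal of $\pi$.

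\section{Preliminaries and Known Results}\label{sec:prelim}

\begin{lemma}[{\cite[Theorem~5.20]{Vil09}, \cite[Lemma~3.2]{HMM24}}]\label{lem:stab}
    Let $\mu_n\weak\mu$ in $\Prob(K)$ and $c_n\to c$ in $C(\Omega)$. Then all accumulation points of plans $\pi_n\in\OO_{c_n}(\mu_n)$ belong to $\OO_c(\mu)$. Moreover, every element of $\Pi(\mu,\nu)$ is a limit of elements of $\Pi(\mu_n,\nu)$.
\end{lemma}

In particular, the value of \eqref{eq:KP} is continuous in $\mu$, and $F_\opt$ is lower semicontinuous. The next two results will only be used in Section~\ref{sec:reverse}.

\begin{lemma}[{\cite[Theorem~5]{BC08}}]\label{lem:BC}
    Let the Banach space $E$ be continuously and densely embedded in $C(\Omega)$, let $H\subset\Prob(\Omega)$ be convex and compact, and let $g\in E^k$. Then there is a residual set of $c\in E$ such that, for all $a\in\R^k$, the minimizers of $\dual{c+a\cdot g}{\cdot}$ on $H$ form a set of dimension at most $k$.
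\end{lemma}

A \emph{transport ray} of a $1$-Lipschitz function $v:\R^d\to\R$ is a maximal open line segment, possibly unbounded, on which $v$ is affine with slope one.

\begin{lemma}[{\cite{CFM02}, \cite[Theorem~1.4]{Kla17}}]\label{lem:rays}
    Distinct transport rays are disjoint. If a Lebesgue measurable subset of their union meets each ray in an $\HH^1$-null set, then it is a Lebesgue null set.
\end{lemma}

\subsection{Entropic and Quadratic Regularization}

Fix a sequence $\gamma_n\searrow0$. In the \emph{entropic scheme}, $\Sol_n(\mu)$ is the minimizer of
\[
    \dual{c}{\pi}+\gamma_n\int_\Omega\log\frac{\mathrm{d}\pi}{\mathrm{d}(\mu\otimes\nu)}\dd\pi
\]
among all $\pi\in\Pi(\mu,\nu)$ with $\pi\ll\mu\otimes\nu$. It is unique and has the density $\exp((\alpha_1(x)+\alpha_2(y)-c(x,y))/\gamma_n)$ with bounded functions $\alpha_1,\alpha_2$, see e.g.\ \cite{DG20}. Hence $\Sol_n(\mu)=\pi^{m,\gamma_n}$ for some $m\in\Prob(K)$, where
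\begin{equation}\label{eq:gibbs}
    \pi^{m,\gamma}:=e^{(v^{m,\gamma}(y)-c(x,y))/\gamma}\,m\otimes\nu,\qquad
    v^{m,\gamma}(y):=-\gamma\log\int_K e^{-c(x,y)/\gamma}\dd m(x).
\end{equation}
For fixed $\gamma$, the map $m\mapsto\pi^{m,\gamma}\in\PP$ is continuous by dominated convergence.

In the \emph{quadratic scheme} of \cite{HMM24}, $\Sol_n(\mu)$ minimizes $\dual{c}{\pi}+\frac{\gamma_n}{2}\|\pi\|_{L^2(\Omega)}^2$ among all non-negative $\pi\in L^2(\Omega)$ with marginals
\[
    \varphi_1^{\delta_n}\ast\mu+\frac{\delta_n}{\lambda(\Omega_1)}
    \quad\text{and}\quad
    \varphi_2^{\delta_n}\ast\nu+\frac{\delta_n}{\lambda(\Omega_2)},
\]
where $\varphi_i^{\delta}$ is the standard mollifier of radius $\delta$. Whenever we speak of this scheme, we adopt the hypotheses of \cite{HMM24}: $\Omega$ is the closure of an open set with Lipschitz boundary, $c\in W^{1,p}(\Omega)$ with $p>d_1+d_2$, the radii $\delta_n\searrow0$ are smaller than $\dist(K,\partial\Omega_1)$ and $\dist(\supp(\nu),\partial\Omega_2)$, and $\gamma_n/\delta_n^{d_1+d_2}\to0$. By \cite[Theorem~2.11]{LMM21}, there are $\alpha_i\in L^2(\Omega_i)$ with
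\begin{equation}\label{eq:quad}
    \Sol_n(\mu)(x,y)=\tfrac{1}{\gamma_n}\big(\alpha_1(x)+\alpha_2(y)-c(x,y)\big)_+\quad\text{a.e.\ in }\Omega.
\end{equation}

A uniformly bounded sequence of maps $\Sol_n:\Prob(K)\to\Measure(\Omega)$ is called \emph{consistent} if $\mu_n\weak\mu$ implies that all accumulation points of $\Sol_n(\mu_n)$ lie in $\OO(\mu)$.

\begin{lemma}\label{lem:consistent}
    The entropic and the quadratic scheme are consistent.
\end{lemma}

\begin{proof}
    For the quadratic scheme, this is \cite[Proposition~3.3]{HMM24}. For the entropic one, we use a block approximation as in \cite{CDPS17}. Let $\varepsilon>0$. Up to a $\nu$-null set, split $\Omega_2$ into finitely many Borel sets $B_l$ of positive measure on which each $c(x,\cdot)$ oscillates by at most $\varepsilon$. For $\pi\in\OO(\mu)$, the plan $\sum_l\pi(\,\cdot\times B_l)\otimes\nu|_{B_l}/\nu(B_l)$ belongs to $\Pi(\mu,\nu)$ and costs at most $\dual{c}{\pi}+\varepsilon$. Its density w.r.t.\ $\mu\otimes\nu$ is bounded by $C:=\max_l1/\nu(B_l)$. Since the entropy is non-negative, $\dual{c}{\Sol_n(\mu)}\leq\dual{c}{\pi}+\varepsilon+\gamma_n\log C$. As $C$ is independent of $\mu$, the claim follows from the continuity of the value of \eqref{eq:KP}.
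\end{proof}

A plan $\pi$ is \emph{attainable} by a scheme if it is an accumulation point of $\Sol_n(\mu_n)$ for some sequence $\{\mu_n\}\subset\Prob(K)$. If even $\Sol_n(\mu_n)\weak\pi$, we speak of a \emph{recovery sequence}. We say that $F_n$ $\Gamma$-converges to $F$ at $\mu$ if $\liminf_nF_n(\mu_n)\geq F(\mu)$ for all $\mu_n\weak\mu$ and $F_n(\mu_n)\to F(\mu)$ for one such sequence. Controls $\bar\mu_n$ with $F_n(\bar\mu_n)-j_n\to0$ are called \emph{almost optimal}.

\begin{proposition}\label{prop:abstract}
    Let $\{\Sol_n\}$ be consistent.
    \begin{enumerate}
        \item Every enforceable plan has a recovery sequence, and
        \[
            j_\opt\leq\liminf_{n\to\infty}j_n\leq\limsup_{n\to\infty}j_n\leq j_\pes.
        \]
        \item If all attainable plans in $\OO(\mu)$ are enforceable, then $F_n$ $\Gamma$-converges to $\overline F_\pes$ at $\mu$.
        \item If all attainable plans are enforceable, then $j_n\to j_\pes$. For almost optimal controls, every accumulation point $(\bar\mu,\bar\pi)$ of $(\bar\mu_n,\Sol_n(\bar\mu_n))$ satisfies $\bar\pi\in\OO(\bar\mu)$ and $\JJ(\bar\pi)=\overline F_\pes(\bar\mu)=j_\pes$.
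    \end{enumerate}
\end{proposition}

\begin{proof}
    For a fixed control $\mu'$, consistency shows that the distance of $\Sol_n(\mu')$ to $\OO(\mu')$ tends to zero, so that $\limsup_nF_n(\mu')\leq F_\pes(\mu')$. This gives the upper bound in (i). The lower bound follows from consistency and compactness.

    If $\pi\in\OO(\mu)$ is enforceable, take controls $\mu^k$ such that $\OO(\mu^k)$ lies within distance $1/k$ of $\pi$. Then $\mu^{k(n)}$ is a recovery sequence if $k(n)\to\infty$ slowly enough. Moreover, $\mu^k\weak\mu$ and $F_\pes(\mu^k)\to\JJ(\pi)$, whence
    \begin{equation}\label{eq:enf}
        \overline F_\pes(\mu)\leq\JJ(\pi).
    \end{equation}
    This covers all enforceable plans, since they are optimal by Lemma~\ref{lem:stab}.

    The lower bound in (ii) follows by applying \eqref{eq:enf} to the accumulation points of $\Sol_n(\mu_n)$. For the upper bound, choose $\mu^k\weak\mu$ with $F_\pes(\mu^k)\to\overline F_\pes(\mu)$ and again let $k(n)$ grow slowly. In (iii), we have $j_\pes\leq\overline F_\pes(\bar\mu)\leq\JJ(\bar\pi)=\lim j_n\leq j_\pes$ along every convergent subsequence.
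\end{proof}

\section{Convergence for Vanishing Entropic Regularization}\label{sec:entropic}

Unless stated otherwise, $\Sol_n$ is the entropic scheme in this section.

\subsection{Entropic Plans as Averages of Unique Plans}

A \emph{diagram} is a finite family $\bd=\{(x_i,w_i)\}_{i=1}^M$ of sites $x_i\in K$ and weights $w_i\in\R$. Its potential is
\[
    v_\bd(y):=\min_i\big(c(x_i,y)-w_i\big).
\]
Let $I_\bd(y)$ be the smallest minimizing index, and set $T_\bd(y):=x_{I_\bd(y)}$ and $\pi_\bd:=\pi_{T_\bd}$. Let $R_\bd$ be the set of points with only one minimizing index. We call $\bd$ \emph{regular} if $\nu(R_\bd)=1$. Both $v=v_\bd$ and $v=v^{m,\gamma}$ satisfy
\begin{equation}\label{eq:modulus}
    |v(y)-v(y')|\leq\max_{x\in K}|c(x,y)-c(x,y')|\quad\forall\,y,y'\in\Omega_2.
\end{equation}

\begin{lemma}\label{lem:diagram}
    If $\bd$ is regular, then $\pi_\bd\in\UU$. For given sites, almost every vector of weights yields a regular diagram.
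\end{lemma}

\begin{proof}
    For a site $x$, put $u(x):=\max\{w_i:x_i=x\}$. Then $c(x,y)\geq u(x)+v_\bd(y)$, and for $y\in R_\bd$, equality holds exactly if $x=T_\bd(y)$. Integration shows that every other coupling of $(T_\bd)_\#\nu$ and $\nu$ costs strictly more than $\pi_\bd$. For fixed $y$, the weights with $y\notin R_\bd$ lie in finitely many hyperplanes, so the second claim follows from Fubini's theorem.
\end{proof}

\begin{lemma}\label{lem:random}
    Let $\gamma>0$ and $m=\sum_{i=1}^Mm_i\delta_{x_i}\in\Prob(K)$ with $m_i>0$. Let $\xi_1,\dots,\xi_M$ be independent standard exponential random variables, and let $\bd$ be the random diagram with sites $x_i$ and weights $\gamma\log(m_i/\xi_i)$. Then $\bd$ is almost surely regular and
    \begin{equation}\label{eq:potential}
        \EE\,|v_\bd(y)-v^{m,\gamma}(y)|\leq2\gamma\quad\forall\,y\in\Omega_2.
    \end{equation}
    For every Borel set $B\subset\Omega_2$ and all $f\in C(\Omega;[-1,1])$ and $\chi\in C(\Omega;[0,1])$,
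    \begin{align}
        \EE\int_{K\times B}f\dd\pi_\bd&=\int_{K\times B}f\dd\pi^{m,\gamma},\label{eq:mean}\\
        \Var\int_{K\times B}f\dd\pi_\bd&\leq4\int_{K\times B}\Big(1-\chi(x,y)+\int_B\chi(x,y')\dd\nu(y')\Big)\dd\pi^{m,\gamma}(x,y).\label{eq:var}
    \end{align}
\end{lemma}

\begin{proof}
    The numbers $\kappa_i(y):=m_i\,e^{(v^{m,\gamma}(y)-c(x_i,y))/\gamma}$ sum to one, and
    \[
        c(x_i,y)-w_i=v^{m,\gamma}(y)+\gamma\log\big(\xi_i/\kappa_i(y)\big).
    \]
    For fixed $y$, the variables $\xi_i/\kappa_i(y)$ are independent and exponential with rates $\kappa_i(y)$. Their minimum is thus standard exponential. It is almost surely attained at only one index, which equals $i$ with probability $\kappa_i(y)$. Since $\EE|\log\xi_1|\leq2$, this gives \eqref{eq:potential}. Regularity and \eqref{eq:mean} follow by Fubini's theorem.

    To prove \eqref{eq:var}, fix $y,y'$ and set $X:=f(T_\bd(y),y)$ and $Y:=f(T_\bd(y'),y')$. We claim that
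    \begin{equation}\label{eq:cov}
        |\Cov(X,Y)|\leq4\sum_i\min\{\kappa_i(y),\kappa_i(y')\}.
    \end{equation}
    Let $A:=\{i:\kappa_i(y)>\kappa_i(y')\}$. Its complement is not empty. If $A$ is empty, the sum equals one and \eqref{eq:cov} is trivial. Otherwise, define $X'$ like $X$, but minimizing only over $i\in A$, and $Y'$ like $Y$, but minimizing only over $i\notin A$. Then $X'$ and $Y'$ are independent, so that
    \[
        |\Cov(X,Y)|=|\Cov(X-X',Y)+\Cov(X',Y-Y')|\leq4\,\mathbb P(X\neq X')+4\,\mathbb P(Y\neq Y').
    \]
    Now $X\neq X'$ requires $I_\bd(y)\notin A$, which has probability $\sum_{i\notin A}\kappa_i(y)$. Likewise, $\mathbb P(Y\neq Y')\leq\sum_{i\in A}\kappa_i(y')$. This proves \eqref{eq:cov}. We insert
    \[
        \min\{\kappa_i(y),\kappa_i(y')\}\leq\chi(x_i,y')\,\kappa_i(y)+(1-\chi(x_i,y'))\,\kappa_i(y')
    \]
    and integrate over $B\times B$ w.r.t.\ $\nu\otimes\nu$. As $\nu(B)\leq1$, we arrive at \eqref{eq:var}.
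\end{proof}

The formula for the mean already settles the case of quasiconcave objectives.

\begin{theorem}\label{thm:concave}
    Under the standing assumptions, let $\JJ$ be quasiconcave on $\PP$. Then the entropic scheme satisfies $j_n\geq j_\pes$ for all $n$, and $j_n\to j_\pes$.
\end{theorem}

\begin{proof}
    The set $C:=\{\pi\in\PP:\JJ(\pi)\geq j_\pes\}$ is closed and convex and contains $\UU$. By Lemma~\ref{lem:diagram}, \eqref{eq:mean}, and the Hahn--Banach theorem, it contains $\pi^{m,\gamma}$ for all finitely supported $m$, and hence for all $m$ by continuity. Thus $\Sol_n(\mu)\in C$ for all $\mu$ and $n$. Proposition~\ref{prop:abstract}(i) completes the proof.
\end{proof}

\begin{remark}\label{rem:quad}
    Theorem~\ref{thm:concave} does not carry over to the quadratic scheme. Let $c=0$ and $K=[0,1]$, and let $\nu$ have the density $y+\frac12$ on $[0,1]$. The objective $\JJ(\pi):=\int x\,(y-\frac7{12})\dd\pi$ vanishes on all products $\mu\otimes\nu$, and Dirac controls admit no other coupling. Hence $j_\pes=0$. For $\mu=\nu$, the coupling of least $L^2$-norm is $\pi(x,y)=x+y$ on $[0,1]^2$. Mollifying it and adding $\delta_n/\lambda(\Omega)$ gives competitors for $\Sol_n(\nu)$ that converge to $\pi$ in $L^2(\Omega)$. Therefore $\Sol_n(\nu)\weak\pi$ and $\limsup_nj_n\leq\JJ(\pi)=-1/144$.
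\end{remark}

\subsection{Concentration of the Random Plans}

For general objectives, we need single diagrams that are close to the entropic plan. Given $v\in C(\Omega_2)$, let $\DD_v\subset\overline\UU$ be the set of all limits of plans $\pi_{\bd_n}$, where the $\bd_n$ are regular diagrams with $v_{\bd_n}\to v$ in $C(\Omega_2)$.

\begin{proposition}\label{prop:concentration}
    Let $\pi$ be attainable by the entropic scheme. Then there is a function $v\in C(\Omega_2)$ that satisfies \eqref{eq:modulus} and has the following properties.
    \begin{enumerate}
        \item For all $(x,y)\in\supp(\pi)$ and $y'\in\Omega_2$, we have $v(y')-v(y)\leq c(x,y')-c(x,y)$.
        \item Let $B_1,\dots,B_L$ be disjoint Borel sets of total $\nu$-measure one, and let $f_1,\dots,f_k\in C(\Omega;[-1,1])$ and $\chi\in C(\Omega;[0,1])$. Then there are $\pi^1,\dots,\pi^L\in\DD_v$ such that $\tilde\pi:=\sum_l\pi^l|_{K\times B_l}$ satisfies
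        \begin{equation}\label{eq:concentration}
            \sum_{j=1}^k\dual{f_j}{\tilde\pi-\pi}^2\leq4k\sum_{l=1}^L\int_{K\times B_l}\Big(1-\chi(x,y)+\int_{B_l}\chi(x,y')\dd\nu(y')\Big)\dd\pi(x,y).
        \end{equation}
    \end{enumerate}
\end{proposition}

\begin{proof}
    Along a subsequence, $\pi_n:=\pi^{m_n,\gamma_n}\weak\pi$. By the continuity of $m\mapsto\pi^{m,\gamma_n}$, we may take each $m_n$ finitely supported. The functions $v_n:=v^{m_n,\gamma_n}$ are bounded by $\|c\|_\infty$ and satisfy \eqref{eq:modulus}. Hence a further subsequence converges uniformly to some $v$.

    (i) Fix $y'$ and set $s_n(x,y):=v_n(y')-v_n(y)+c(x,y)-c(x,y')$, with uniform limit $s$. By \eqref{eq:gibbs}, $\int e^{s_n/\gamma_n}\dd\pi_n=1$. For $\eta>0$ and large $n$, the open set $\{s>2\eta\}$ thus has $\pi_n$-measure at most $e^{-\eta/\gamma_n}$. It is therefore $\pi$-null, and $s\leq0$ on $\supp(\pi)$.

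    (ii) Let $\bd_n^1,\dots,\bd_n^L$ be independent copies of the random diagram associated with $m_n$ and $\gamma_n$. Using \eqref{eq:potential} on finite nets of $\Omega_2$ together with \eqref{eq:modulus}, we find that $\|v_{\bd_n^l}-v\|_\infty\to0$ in probability. So there are $\varepsilon_n\to0$ and events $G_n$ with $\mathbb P(G_n)\to1$ on which all $\bd_n^l$ are regular and satisfy $\|v_{\bd_n^l}-v\|_\infty\leq\varepsilon_n$. Put
    \[
        \Delta_n:=\sum_{j=1}^k\Big\langle f_j,\sum_{l=1}^L\pi_{\bd_n^l}|_{K\times B_l}-\pi_n\Big\rangle^2.
    \]
    By independence, \eqref{eq:mean}, and \eqref{eq:var}, $\EE\Delta_n$ is bounded by the right-hand side of \eqref{eq:concentration} with $\pi_n$ in place of $\pi$. We select an outcome in $G_n$ with $\Delta_n\leq\EE\Delta_n/\mathbb P(G_n)$. Along a subsequence, the selected plans $\pi_{\bd_n^l}$ converge to some $\pi^l\in\DD_v$. By \eqref{eq:stable}, we can pass to the limit on both sides.
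\end{proof}

Recall the condition from \cite{CT93} that excludes ties between two sites:
\begin{equation}\label{eq:noties}
    \nu\big(\{y:c(x,y)-c(x',y)=t\}\big)=0\quad\text{for all $x\neq x'$ in $K$ and all $t\in\R$}.
\end{equation}

\begin{theorem}\label{thm:singular}
    Under the standing assumptions, let $\mu\in\Prob(K)$.
    \begin{enumerate}
        \item If $\pi\in\OO(\mu)$ is attainable by the entropic scheme and singular to $\mu\otimes\nu$, then $\pi\in\overline\UU$.
        \item If all plans in $\OO(\mu)$ are singular to $\mu\otimes\nu$, then $F_n$ $\Gamma$-converges to $\overline F_\pes$ at $\mu$. Under \eqref{eq:noties}, this applies to every $\mu$ without atoms.
    \end{enumerate}
\end{theorem}

\begin{proof}
    (i) Take $L=1$ and $B_1=\Omega_2$ in Proposition~\ref{prop:concentration}. Then $\tilde\pi\in\overline\UU$, and the right-hand side of \eqref{eq:concentration} is $4k\,(\dual{1-\chi}{\pi}+\dual{\chi}{\mu\otimes\nu})$. By inner regularity and Urysohn's lemma, a suitable $\chi$ makes it arbitrarily small. Hence every neighborhood of $\pi$ meets $\overline\UU$.

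    (ii) The first claim follows from (i) and Proposition~\ref{prop:abstract}(ii). For the second, let $\pi\in\OO(\mu)$ and $\Sigma_x:=\{y:(x,y)\in\supp(\pi)\}$. By the $c$-cyclical monotonicity of the support, $c(x,\cdot)-c(x',\cdot)$ is constant on $\Sigma_x\cap\Sigma_{x'}$. For $x\neq x'$, this intersection is thus $\nu$-null, so only countably many $\Sigma_x$ have positive measure. If $\mu$ has no atoms, then $(\mu\otimes\nu)(\supp(\pi))=0$.
\end{proof}

\subsection{The Limit Problem in Case of Norm Costs}

Theorem~\ref{thm:singular} does not yet give convergence of minimizers, since their limit may have atoms. The random weights near an atom act on a set of positive measure and need not average out. We overcome this by letting independent diagrams serve different parts of that set.

\begin{assumption}\label{assu:norm}
    We have $d_1=d_2=d$ and $c(x,y)=\|y-x\|$ for a norm on $\R^d$. The set $K$ is convex with non-empty interior, and $\nu\ll\lambda$.
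\end{assumption}

Under this assumption, $v_\bd$, $T_\bd$, and $R_\bd$ are defined on all of $\R^d$. Moreover, every $v$ satisfying \eqref{eq:modulus} is Lipschitz and hence differentiable $\nu$-a.e.

\begin{lemma}\label{lem:glue}
    Let Assumption~\ref{assu:norm} hold, and let $\pi^1,\dots,\pi^L\in\DD_v$ and $z_1,\dots,z_L\in\R^d$. Let $B_l$ be the set of all $y\in\supp(\nu)$ at which $v$ is differentiable and
    \[
        |\nabla v(y)-z_l|<|\nabla v(y)-z_{l'}|\quad\forall\,l'\neq l.
    \]
    If $\nu(B_1\cup\dots\cup B_L)=1$, then $\tilde\pi:=\sum_l\pi^l|_{K\times B_l}$ belongs to $\overline\UU$.
\end{lemma}

\begin{proof}
    Choose regular diagrams $\bd_n^l$ with $\pi_{\bd_n^l}\weak\pi^l$ and $v_{\bd_n^l}\to v$ in $C(\Omega_2)$. After a translation, $0\in\interior(K)$, and we fix $\varepsilon>0$ with $\varepsilon z_l\in K$ for all $l$. For $t\in(0,1)$, the homothety
    \[
        \Phi_{l,t}(x):=(1-t)x+t\varepsilon z_l
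    \]
    maps $K$ into itself. We only consider $t$ so small that $\Phi_{l,t}^{-1}(\supp(\nu))\subset\Omega_2$ for all $l$.

    We move the diagram $\bd_n^l$ by replacing each of its pairs $(x_i,w_i)$ with
    \[
        \big(\Phi_{l,t}(x_i),\ (1-t)w_i-\tfrac{t\varepsilon}2|z_l|^2\big).
    \]
    Since $c(\Phi_{l,t}(x),\Phi_{l,t}(y))=(1-t)c(x,y)$, the minimizing indices of the moved diagram at $y$ are those of $\bd_n^l$ at $\Phi_{l,t}^{-1}(y)$. As $n\to\infty$, its potential converges uniformly on $\supp(\nu)$ to
    \[
        V_{l,t}(y):=(1-t)\,v\big(\Phi_{l,t}^{-1}(y)\big)+\tfrac{t\varepsilon}2|z_l|^2.
    \]
    We have $\Phi_{l,t}^{-1}(y)=y+t(y-\varepsilon z_l)+O(t^2)$. At a point of differentiability, this gives
    \begin{equation}\label{eq:expansion}
        V_{l,t}(y)=v(y)+t\,r(y)+\tfrac{t\varepsilon}2|\nabla v(y)-z_l|^2+o(t),
    \end{equation}
    where $r(y):=\nabla v(y)\cdot y-v(y)-\frac\varepsilon2|\nabla v(y)|^2$ does not depend on $l$. For each $y\in B_l$ and all sufficiently small $t$, the value $V_{l,t}(y)$ is thus strictly smaller than all other $V_{l',t}(y)$.

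    Set $\nu_l:=\nu|_{B_l}$. Translations and dilations act continuously on $L^1(\R^d)$, so that
    \begin{equation}\label{eq:L1}
        (\Phi_{l,t}^{-1})_\#\nu_l\to\nu_l\quad\text{in total variation as }t\searrow0.
    \end{equation}
    Let $\be_{n,t}$ be the union of the $L$ moved diagrams. Let $A_{l,n,t}$ consist of those $y\in B_l$ at which the $l$-th moved potential is strictly the smallest and $\Phi_{l,t}^{-1}(y)\in R_{\bd_n^l}$. On this set, $\be_{n,t}$ has only one minimizing index and
    \[
        T_{\be_{n,t}}=\Phi_{l,t}\circ T_{\bd_n^l}\circ\Phi_{l,t}^{-1}.
    \]
    The first condition in the definition of $A_{l,n,t}$ is controlled by \eqref{eq:expansion} and dominated convergence, the second by \eqref{eq:L1} and the regularity of $\bd_n^l$. Hence
    \begin{equation}\label{eq:exceptional}
        \lim_{t\searrow0}\,\limsup_{n\to\infty}\,\nu(B_l\setminus A_{l,n,t})=0.
    \end{equation}
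    A unique minimizing index persists under small changes of the weights. By Lemma~\ref{lem:diagram}, there is thus a regular diagram $\be'_{n,t}$ whose map agrees with $T_{\be_{n,t}}$ on $R_{\be_{n,t}}$, except on a set of $\nu$-measure at most $1/n$.

    Let $f\in C(\Omega)$ be extended to a function in $C_c(\R^{2d})$. We write $\approx$ for equality up to an error that vanishes in the iterated limit of \eqref{eq:exceptional}. Using first \eqref{eq:exceptional}, then \eqref{eq:L1} and the uniform continuity of $f$, and finally \eqref{eq:stable}, we obtain
    \begin{align*}
        \dual{f}{\pi_{\be'_{n,t}}}
        &\approx\sum_l\int f\big(\Phi_{l,t}(T_{\bd_n^l}(y)),\Phi_{l,t}(y)\big)\dd\big((\Phi_{l,t}^{-1})_\#\nu_l\big)(y)\\
        &\approx\sum_l\int_{B_l}f\big(T_{\bd_n^l}(y),y\big)\dd\nu(y)
        \approx\dual{f}{\tilde\pi}.
    \end{align*}
    The plans $\pi_{\be'_{n,t}}\in\UU$ do not depend on $f$, so every neighborhood of $\tilde\pi$ meets $\UU$.
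\end{proof}

A \emph{facet} of the unit ball is a face of dimension $d-1$. For $d\geq2$, strictly convex balls have no facets.

\begin{theorem}\label{thm:norm}
    Let Assumption~\ref{assu:norm} hold, and suppose that the unit ball of $\|\cdot\|$ has no facets. Then the entropic scheme has the following properties.
    \begin{enumerate}
        \item The set of attainable plans is $\overline\UU$, and each of them has a recovery sequence.
        \item $F_n$ $\Gamma$-converges to $\overline F_\pes$ at every $\mu\in\Prob(K)$, and $j_n\to j_\pes$.
        \item Every accumulation point of almost optimal controls minimizes $\overline F_\pes$, and every accumulation point of the associated plans minimizes $\JJ$ on $\overline\UU$.
    \end{enumerate}
\end{theorem}

\begin{proof}
    In view of Proposition~\ref{prop:abstract} and $\JJ\geq j_\pes$ on $\overline\UU$, it suffices to show that an attainable plan $\pi$ lies in $\overline\UU$. Let $v$ be the function from Proposition~\ref{prop:concentration}, put $\Sigma:=\supp(\pi)$, and fix $f_1,\dots,f_k\in C(\Omega;[-1,1])$.

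    For $h>0$, tile $\R^d$ by a grid of cubes of side $h$. For almost every position of the grid, $(\nabla v)_\#\nu$ does not charge the boundaries of the cubes. Fix such a position, and let $z_1,\dots,z_L$ be the centers of the cubes that meet the bounded range of $\nabla v$. The sets $B_l$ from Lemma~\ref{lem:glue} then have total measure one, and $\nabla v$ varies by at most $\sqrt d\,h$ on each of them.

    We apply Proposition~\ref{prop:concentration}(ii) with these sets and $\chi:=(1-\dist(\cdot,\Sigma)/h)_+$. By Lemma~\ref{lem:glue}, the resulting plan $\tilde\pi$ lies in $\overline\UU$. Since $\chi=1$ on $\Sigma$, we get
    \[
        \sum_{j=1}^k\dual{f_j}{\tilde\pi-\pi}^2\leq4k\,(\pi\otimes\nu)(W_h),
    \]
    where, with $y$ and $y'$ ranging over the points of differentiability in $\supp(\nu)$,
    \[
        W_h:=\big\{(x,y,y'):\dist((x,y'),\Sigma)\leq h,\ |\nabla v(y)-\nabla v(y')|\leq\sqrt d\,h\big\}.
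    \]
    As $h\searrow0$, these sets decrease to $W_0$. It remains to show that $W_0$ is a null set.

    Let $(x,y,y')\in W_0$ and $p:=\nabla v(y)=\nabla v(y')$. Since $(x,y')\in\Sigma$, Proposition~\ref{prop:concentration}(i) and convexity yield, for $\zeta\in\R^d$ and small $s>0$,
    \[
        v(y'+s\zeta)-v(y')\leq s\big(\|y'-x+\zeta\|-\|y'-x\|\big).
    \]
    Hence $p$ is a subgradient of the norm at $y'-x$. The set $N_p$ of all points at which $p$ is a subgradient is contained in the cone over a proper face of the unit ball. As there are no facets, $\lambda(N_p)=0$. For fixed $(x,y)$, the point $y'$ is thus confined to the $\nu$-null set $x+N_{\nabla v(y)}$, and Fubini's theorem gives $(\pi\otimes\nu)(W_0)=0$.
\end{proof}

\begin{remark}\label{rem:facet}
    The theorem fails for every norm whose unit ball has a facet, and in particular for $d=1$. Choose balls $K$ and $D$ such that $D-K$ lies in the cone over the facet, and let $\nu$ be uniform on $D$. Then $c$ is linear on $K\times D$, so that $\OO(\mu)=\Pi(\mu,\nu)$ and $\Sol_n(\mu)=\mu\otimes\nu$. Fix a control $\mu_0$ that is not a Dirac measure, and let $\JJ\geq0$ vanish only at $\mu_0\otimes\nu$. Then $j_n=0$. If $F_\pes(\mu^k)\to0$, then $\mu^k\weak\mu_0$, and Lemma~\ref{lem:stab} would force $\JJ$ to vanish on all of $\Pi(\mu_0,\nu)$. Hence $j_\pes>0$. This example also shows that the hypotheses of Theorems~\ref{thm:concave} and~\ref{thm:singular} cannot be omitted.
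\end{remark}

\section{Reverse Approximation with Fixed Costs}\label{sec:reverse}

We return to the optimistic problem \eqref{eq:BK} and ask which of its feasible plans have recovery sequences. This is called reverse approximation in \cite{HMM24}.

\subsection{Generic Costs}

\begin{lemma}\label{lem:diameter}
    Let $\mu\in\Prob(K)$ be finitely supported with atoms of mass at most $\eta$. If $\OO(\mu)$ has dimension at most $k$, then its diameter in total variation is at most $2k\sum_{y\in\Omega_2}\min\{\eta,\nu(\{y\})\}$.
\end{lemma}

\begin{proof}
    Let $\pi',\pi''\in\OO(\mu)$ and $\tau:=\pi'-\pi''$. Let $V$ be the space of measures $\sigma$ with vanishing marginals and $|\sigma|\leq C|\tau|$ for some $C$. For $\sigma\in V$ and small $s$, the measures $\frac12(\pi'+\pi'')\pm s\sigma$ lie in $\Pi(\mu,\nu)$. Their mean is optimal, so both are optimal. Thus $\dim V\leq k$.

    For $\phi\in L^\infty(\nu)$, the second marginal of $\phi(y)\tau$ vanishes, and the first one vanishes under finitely many linear conditions on $\phi$. The space of all measures $\phi\tau$ is therefore finite-dimensional. It follows that $\tau$ has finite support, i.e., it is a matrix with zero row and column sums.

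    Unless such a matrix is zero, its support contains a simple cycle with alternating signs. Subtract the largest multiple of this cycle that reverses no sign, and repeat. Each cycle obtained in this way contains an entry that no later one contains. The cycles are thus linearly independent elements of $V$, and there are at most $k$ of them. A cycle has two entries for each point $y$ that it visits. Its coefficient is bounded by the corresponding entries of $|\tau|$, and hence by $\min\{\eta,\nu(\{y\})\}$. Summation gives the claim.
\end{proof}

\begin{theorem}\label{thm:generic}
    Suppose that $K$ has no isolated points, and let the Banach space $E$ be continuously and densely embedded in $C(\Omega)$. Then there is a residual set of costs $c\in E$, depending on $K$ and $\nu$ but not on $\JJ$, for which all plans in $\OO_c(\mu)$, $\mu\in\Prob(K)$, are enforceable. For these costs, $\overline F_\pes=F_\opt$. Moreover, for every consistent scheme, $j_n\to j_\opt$, and all accumulation points of almost optimal controls and their plans solve \eqref{eq:BK}.
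\end{theorem}

\begin{proof}
    For $U$ from a countable base of open subsets of $\PP$, set
    \[
        A_U:=\{c\in E:\OO_c(\mu)\subset U\text{ for some }\mu\in\Prob(K)\}.
    \]
    This set is open by Lemma~\ref{lem:stab}, so its boundary is nowhere dense. We show that $c\in\overline{A_U}$ whenever some $\OO_c(\mu)$ meets $U$. The complement of $\bigcup_U\partial A_U$ is then the desired residual set.

    Let $\pi\in\OO_c(\mu)\cap U$. By the density of $E$, there is a $g\in E^k$ such that $U$ contains all $\pi'\in\PP$ with $|\dual{g}{\pi'-\pi}|<1$. Since $K$ has no isolated points, there are finitely supported controls $\mu_N\weak\mu$ with atoms of mass at most $1/N$. Lemma~\ref{lem:BC} with $H=\Pi(\mu_N,\nu)$ provides costs $c_N\to c$ in $E$ such that
    \[
        \dim\OO_{c_N+a\cdot g}(\mu_N)\leq k\quad\forall\,a\in\R^k.
    \]
    Let $\pi_N$ minimize $\dual{c_N}{\pi'}+\frac12|\dual{g}{\pi'-\pi}|^2$ over $\pi'\in\Pi(\mu_N,\nu)$, and set $a_N:=\dual{g}{\pi_N-\pi}$. The first-order condition says that
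    \[
        \pi_N\in O_N:=\OO_{c_N+a_N\cdot g}(\mu_N).
    \]
    By Lemma~\ref{lem:stab}, there are competitors that converge to $\pi$. Every accumulation point $\pi'\in\Pi(\mu,\nu)$ of $\{\pi_N\}$ therefore satisfies
    \[
        \dual{c}{\pi'}+\tfrac12|\dual{g}{\pi'-\pi}|^2\leq\dual{c}{\pi}\leq\dual{c}{\pi'},
    \]
    which shows $a_N\to0$. The diameter of $O_N$ tends to zero by Lemma~\ref{lem:diameter} and dominated convergence. Hence $O_N\subset U$ for large $N$, that is, $c_N+a_N\cdot g\in A_U$. These costs converge to $c$, as required.

    If all optimal plans are enforceable, then $\overline F_\pes\leq F_\opt$ by \eqref{eq:enf}. The opposite inequality holds because $F_\opt\leq F_\pes$ and $F_\opt$ is lower semicontinuous. Proposition~\ref{prop:abstract}(iii) gives the remaining claims.
\end{proof}

With $E=W^{1,p}(\Omega)$, the theorem applies to the quadratic scheme. For generic costs and continuous objectives, this scheme thus converges without equal dimensions, convexity of $c$, or a density of $\nu$.

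\subsection{Necessity of Uniqueness in Case of the Euclidean Distance}

\begin{assumption}\label{assu:D}
    We have $d_1=d_2=d$ and $c(x,y)=\|y-x\|$ for a norm on $\R^d$. There is an open set $D$ such that $\nu=\varrho\,\lambda|_D$ with $\varrho>0$ a.e.\ in $D$. Either $\Sol_n$ is the entropic scheme, or it is the quadratic scheme and $\varrho$ is constant.
\end{assumption}

The next inequality is a constraint that the regularization imposes on all limit plans, whatever the controls are. It has the form of the measure contraction property from metric geometry \cite{Oht07}.

\begin{proposition}\label{prop:contraction}
    Let Assumption~\ref{assu:D} hold and let $\pi$ be attainable. Set $\Lambda:=\varrho(y)^{-1}\pi$ and $H_t(x,y):=(x,x+t(y-x))$. Then
    \begin{equation}\label{eq:contraction}
        t^d\,(H_t)_\#\Lambda\leq\Lambda\quad\text{on }\Omega_1\times D\quad\forall\,t\in(0,1).
    \end{equation}
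    If $\pi=\pi_T$ for a Borel map $T$, then almost every $y\in D$ satisfies
    \begin{equation}\label{eq:star}
        T=T(y)\quad\HH^1\text{-a.e.\ on }[T(y),y]\cap D.
    \end{equation}
\end{proposition}

\begin{proof}
    Let $\pi_n:=\Sol_n(\mu_n)\weak\pi$ along a subsequence, and put $\Lambda_n:=\varrho^{-1}\pi_n$ on $\Omega_1\times D$. Then $\dual{f}{\Lambda_n}\to\dual{f}{\Lambda}$ for all $f\in C_c(\Omega_1\times D)$. This is clear if $\varrho$ is constant, and it follows from \eqref{eq:stable} with $g=1/\varrho$ in the entropic case.

    Set $D_n:=D$ for the entropic scheme and $D_n:=\{y\in D:\dist(y,\partial D)>\delta_n\}$ for the quadratic one. By \eqref{eq:gibbs} and \eqref{eq:quad}, we have $\Lambda_n=k_n\,m_n\otimes\lambda$ on $\Omega_1\times D_n$, where $m_n$ is a non-negative measure and
    \[
        k_n(x,y)=\psi_n\big(\alpha_1^n(x)+\alpha_2^n(y)-\|y-x\|\big).
    \]
    Here $\psi_n\geq0$ is non-decreasing, and strictly increasing where it is positive. The constraint on the second marginal shows that $\int k_n(x,y)\dd m_n(x)$ has the same positive value for all $y$ in a subset of $D_n$ of full measure. Suppose that two points of this subset satisfy $\alpha_2^n(y)>\alpha_2^n(y')+\|y-y'\|$. Then, for every $x$, the argument of $\psi_n$ is strictly larger at $y$ than at $y'$, and the two integrals differ. This is impossible. We may therefore take $\alpha_2^n$ to be $1$-Lipschitz w.r.t.\ $\|\cdot\|$ on all of $\R^d$ without changing $\Lambda_n$ on $\Omega_1\times D_n$.

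    Passing from $y$ to $x+t(y-x)$ lowers the cost by $(1-t)\|y-x\|$, and it lowers $\alpha_2^n$ by at most this amount. Thus $k_n\leq k_n\circ H_t$. Let $0\leq f\in C_c(\Omega_1\times D)$ and $\zeta\in C_c(D;[0,1])$, both extended by zero. For large $n$, a change of variables in $y$ gives
    \[
        t^d\int\zeta(y)\,f\circ H_t\dd\Lambda_n
        \leq t^d\int_{\Omega_1}\int_{\R^d}(fk_n)\circ H_t\dd\lambda(y)\dd m_n(x)
        =\int f\dd\Lambda_n.
    \]
    Letting $n\to\infty$ and then $\zeta\nearrow1$ proves \eqref{eq:contraction}.

    If $\pi=\pi_T$, then \eqref{eq:contraction} shows that the restriction of $(H_t)_\#\Lambda$ to $\Omega_1\times D$ is concentrated on the graph of $T$. For each $t$ and almost every $y$, the point $y_t:=T(y)+t(y-T(y))$ thus lies outside $D$ or satisfies $T(y_t)=T(y)$. Fubini's theorem yields \eqref{eq:star}.
\end{proof}

\begin{theorem}\label{thm:maps}
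    Let Assumption~\ref{assu:D} hold with the Euclidean norm. Let $T:\Omega_2\to K$ be a Borel map with $\pi_T\in\OO(\mu)$, where $\mu:=T_\#\nu$. Then the following are equivalent:
    \begin{enumerate}
        \item $\OO(\mu)=\{\pi_T\}$,
        \item $\pi_T$ is enforceable,
        \item $\pi_T$ has a recovery sequence,
        \item $\pi_T$ is attainable.
    \end{enumerate}
\end{theorem}

\begin{proof}
    By Proposition~\ref{prop:abstract}(i), we only need to show that (iv) implies (i). Kantorovich--Rubinstein duality provides a $1$-Lipschitz function $v$ on $\R^d$ such that all plans in $\OO(\mu)$ are concentrated on
    \[
        \Sigma:=\{(x,y):v(y)-v(x)=|y-x|\}.
    \]
    Let $G\subset D$ be a Borel set of full measure on which $v$ is differentiable, $(T(y),y)\in\Sigma$, and \eqref{eq:star} holds. We claim that, after removing a null set from $G$,
    \begin{equation}\label{eq:nobetween}
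        T(y')\notin(T(y),y]\quad\text{for all }y,y'\in G\text{ with }T(y)\neq y.
    \end{equation}

    Suppose that $x:=T(y')\in(T(y),y]$. Then $v(y')-v(T(y))=|y'-x|+|x-T(y)|$. Since $v$ is $1$-Lipschitz, the points $T(y)$, $x$, and $y'$ lie on a line in this order. If $x\neq y$ and $x\neq y'$, let $z\in D$ be the one of $y,y'$ that is closer to $x$. The set $[x,z]\cap D$ has positive length. By \eqref{eq:star}, $T$ equals both $T(y)$ and $T(y')=x$ almost everywhere on it, a contradiction. So \eqref{eq:nobetween} can only fail if $y\in N_1$ or $y'\in N_2$, where
    \begin{align*}
        N_1&:=\{y\in G:T(y)\neq y,\ y\in T(G)\},\\
        N_2&:=\{y'\in G:T(y')=y',\ y'\in(T(y),y)\text{ for some }y\in G\text{ with }T(y)\neq y\}.
    \end{align*}
    Both sets are analytic, hence measurable, and both lie in the union of the transport rays. Fix a ray $R$. For $y\in N_1\cap R$, write $y=T(y')$ with $y'\in G$. Then $y'\neq y$, and $T$ takes the value $y$ on a subset of $(y,y')\subset R$ of positive length. Thus $N_1\cap R$ is countable. The set $N_2\cap R$ is covered by open segments $(T(y),y)\subset R$ with $y\in G$, and hence by countably many of them. By \eqref{eq:star}, it is $\HH^1$-null on each. Lemma~\ref{lem:rays} shows that $N_1\cup N_2$ is a null set, which proves the claim.

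    Now let $\pi\in\OO(\mu)$. For $\pi$-almost every $(x,y)$, we have $(x,y)\in\Sigma$, $y\in G$, and $x\in T(G)$. Since $v$ is differentiable at $y$,
    \[
        x=y-|y-x|\,\nabla v(y)\quad\text{and}\quad T(y)=y-|y-T(y)|\,\nabla v(y).
    \]
    Therefore \eqref{eq:nobetween} gives $|y-x|\geq|y-T(y)|$. As $\pi$ and $\pi_T$ have the same cost, equality holds $\pi$-a.e. This means $x=T(y)$ $\pi$-a.e., so that $\pi=\pi_T$.
\end{proof}

We conclude with two applications.

\subsubsection{Marginal Identification from Exact Data}

Suppose that an optimal plan $\pi^{\mathrm d}$ is observed without noise and that we try to recover it from \eqref{eq:BKn}.

\begin{corollary}\label{cor:gap}
    Let Assumption~\ref{assu:D} hold. Let $\pi^{\mathrm d}=\pi_T$ be an optimal plan, where $T$ is injective on $D$ and not a.e.\ equal to the identity. If $\JJ(\pi^{\mathrm d})=0$ and $\JJ>0$ on $\PP\setminus\{\pi^{\mathrm d}\}$, then
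    \[
        0=j_\opt<\liminf_{n\to\infty}j_n\leq j_\pes,
    \]
    and no accumulation point of regularized plans solves \eqref{eq:BK}.
\end{corollary}

\begin{proof}
    If $y\in D$ and $T(y)\neq y$, then $[T(y),y]\cap D$ has positive length, and \eqref{eq:star} contradicts injectivity. So $\pi^{\mathrm d}$, the only solution of \eqref{eq:BK}, is not attainable. If $\liminf_nj_n$ were zero, compactness would produce an attainable plan with $\JJ=0$.
\end{proof}

For instance, let $T(y)=y-e$ on $D$, where $e\neq0$ and $D-e\subset K$. This translation is optimal by Jensen's inequality. Admissible objectives are the linear functional $\int|y-x-e|^2\dd\pi$ and the $W^{-1,p'}$-tracking term proposed in \cite[Section~3.2.1]{HMM24}, with observation domain $\interior(\Omega)$. Hence the fixed-cost version of the convergence theorem in \cite{HMM24}, which covers $|x-y|^\beta$ for all $\beta>1$, does not extend to $\beta=1$ for any admissible choice of $\gamma_n$ and $\delta_n$.

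\subsubsection{Selection of Plans in Monge's Problem}

Two optimal plans for the Euclidean distance have received particular attention. One is the ray-monotone plan, which is of the form $\pi_T$ if $\nu\ll\lambda$, see \cite[Section~3.1]{San15}. The other is the entropic limit \cite{NZ26}. Gwozdz \cite{Gwo26} showed by an example that the former can be unstable under perturbations of a marginal. In our setting, this happens at every control with more than one optimal plan.

\begin{corollary}\label{cor:selection}
    Let $d\geq2$ and $c(x,y)=|x-y|$. Let $K$ be convex with non-empty interior, let $\nu$ be equivalent to the Lebesgue measure on an open set, and let $\mu\in\Prob(K)$. Then all accumulation points of the entropic plans $\Sol_n(\mu)$ lie in $\overline\UU$. If $\OO(\mu)$ is not a singleton, then no plan $\pi_T\in\OO(\mu)$ lies in $\overline\UU$, and the ray-monotone selection is discontinuous at $\mu$.
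\end{corollary}

\begin{proof}
    The first two claims follow from Theorems~\ref{thm:norm} and~\ref{thm:maps}. For $x\neq x'$, the gradient of $|x-\cdot\,|-|x'-\cdot\,|$ does not vanish off the line through $x$ and $x'$, so \eqref{eq:noties} holds. By duality, the optimal plan of a finitely supported control is therefore given by a regular diagram, and it is unique. Approximating $\mu$ by such controls, we see that every selection that is continuous at $\mu$ takes its value there in $\overline\UU$.
\end{proof}

\end{document}
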